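\documentclass[twocolumn]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}
\newtheorem*{condition}{Condition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pz}{\pi_z}

\title{Validity of Transformed Samplers by Variance Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A normalizing flow turns exact Poisson solutions for a Gaussian into
control variates for a general target. Liu, Titsias and Dellaportas proved
that the resulting estimators are strongly consistent and asymptotically
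normal. For the Markov chain estimators, their proof uses three separate
ergodicity arguments and the limit theory of Harris chains. We give a
shorter proof that treats all the chains of their theorem at once. Each
kernel dominates a fixed fraction of a kernel with known spectrum, and a
comparison of conditional variances then shows that it contracts centered
functions in $L^2$. The limit theorems follow, for every initial
distribution, from Birkhoff's theorem and the martingale central limit
theorem. No drift function, small set or reversibility is needed. The proof
also removes a monotonicity assumption for elliptical slice sampling and
lowers the moment requirement from order $2+\epsilon$ to order two.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

The error of a Markov chain average is controlled by the Poisson equation
\begin{equation}
g-Pg=s,
\label{eq:poisson}
\end{equation}
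where $P$ is the transition kernel and $s$ is a centered function. An
explicit solution provides a control variate \citep{dk2012}, and the mere
existence of a square-integrable solution provides a central limit theorem
(CLT) for the stationary ergodic chain \citep{gordin1978}.

\citet{ltd2026} make the first use of \eqref{eq:poisson}. They solve it for
a Gaussian reference kernel and move the solution to the target with a
learned bijection. Their main guarantee, Theorem~4.3, is a strong law of
large numbers (LLN) and a CLT that hold even when the bijection is
inexact. It covers importance sampling and two Markov chains, each chain
under two alternative tail assumptions. The proof derives a drift condition
for the first chain, imports the geometric ergodicity theorem of
\citet{nrs2021} for the second, and establishes uniform ergodicity
separately for heavy tails. These properties are then lifted to augmented
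chains, to which the limit theorems of \citet{meyn2009} and
\citet{jones2004} are applied.

We prove the same theorem by making the second use of \eqref{eq:poisson}.
In all four Markov chain cases, the sampler moves with a fixed positive
probability according to a kernel whose spectrum is known. Since variance
is monotone in the underlying measure, a four-line computation turns this
into a strict contraction, and \eqref{eq:poisson} is solved by a geometric
series. The same domination takes care of the initial distribution. The
argument does not look at what happens after a first candidate is refused,
which is why rejection and slice shrinkage need no separate treatment.

Section~\ref{sec:background} defines the samplers and estimators, and
Section~\ref{sec:related} identifies the earlier ideas on which we draw.
Section~\ref{sec:main} states the comparison result and the theorem.
Complete proofs are in Appendix~\ref{app:proofs}.

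\section{BACKGROUND}
\label{sec:background}

\subsection{Latent samplers}
\label{sec:samplers}

The setting is that of \citet{ltd2026}. Let $\pi$ be a probability density
on $\mathcal X$ and $T:\reals^d\to\mathcal X$ a diffeomorphism. The latent
target has density $\pz(z)=\pi(T(z))|\det\nabla T(z)|$, and its weight
relative to $\rho=\gauss(0,I_d)$ is $w=\pz/\rho$. For a real test function
$F$ put $f=F\circ T$, so that the quantity of interest is
$\mu=\pi(F)=\pz(f)$.

From the state $Z_t$, both samplers draw a candidate
\begin{equation}
Z'_t=Z_t\cos\vartheta_t+\xi_t\sin\vartheta_t,\qquad \xi_t\sim\rho,
\label{eq:candidate}
\end{equation}
whose kernel we call $Q$. Transformed Gaussian-invariant random-walk
Metropolis (TGI-RWM) is the preconditioned Crank--Nicolson algorithm
\citep{cotter2013} and fixes $\vartheta_t=\arccos(1-\gamma)$, with
$\gamma\in(0,2)$. Transport elliptical slice sampling (TESS)
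\citep{murray2010,cabezas2023} draws $\vartheta_t$ uniformly on the circle.
Given an independent $u_t\sim\mathrm U(0,1)$, the outcome $Z_t^+$ of the
step satisfies
\begin{equation}
Z_t^+=Z'_t\quad\text{if}\quad u_t\,w(Z_t)\le w(Z'_t).
\label{eq:accept}
\end{equation}
Otherwise TGI-RWM stays at $Z_t$, while TESS finds another angle on the
same ellipse by shrinkage. As in \citep{ltd2026}, it is part of the setting
that the step is well defined and preserves $\pz$. For TESS see
\citet{murray2010}, and \citet{hasenpflug2023} for a detailed treatment of
positive lower semicontinuous $w$.

Finally, let $I_t$ be independent Bernoulli variables with mean $1-\delta$.
If $I_t=1$, then $Z_{t+1}=Z_t^+$. If $I_t=0$, the chain instead takes an
independence Metropolis--Hastings (MH) step from $Z_t$, proposing from the
Student density $q_\nu$ of $t_\nu(0,I_d)$. We write $P$ for the kernel of
$\{Z_t\}$.

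\subsection{Control variate estimators}
\label{sec:estimators}

Let $\phi$ be a finite vector of distinct orthonormal Hermite polynomials
with degrees between $1$ and $K$, and let $G=\eta^\top\phi$. The chain
estimator is
\begin{equation}
\begin{gathered}
\hat\mu_n=\frac{\sum_{t<n}I_tS_t}{\sum_{t<n}I_t},\\
S_t=f(Z_t)+\theta_1H_{1,t}+\theta_2H_{2,t},
\end{gathered}
\label{eq:estimator}
\end{equation}
where $H_{2,t}=G(Z'_t)-QG(Z_t)$. For TESS, $H_{1,t}=G(Z_t^+)-G(Z_t)$. For
TGI-RWM, $H_{1,t}=\alpha_t\{G(Z'_t)-G(Z_t)\}$, with $\alpha_t$ the
acceptance probability.

Composition with $T$ is unitary between the corresponding $L^2$ spaces, so
it carries the Hermite eigenbasis of $Q$, and with it the Poisson
solutions, to $\mathcal X$ \citep[Theorem~4.2]{ltd2026}. This guides the
choice of $\eta$ and $\theta$. For validity they may be any fixed vectors.

Self-normalized importance sampling (SNIS) uses independent
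$\zeta_1,\dots,\zeta_n\sim\rho$. With bars denoting averages over these
draws, its estimator is
\begin{equation}
\hat\mu_n=\frac{\overline{wf}-\hat a_n^\top\bar\phi}
{\bar w-\hat b_n^\top\bar\phi},
\label{eq:snis}
\end{equation}
where $\hat a_n$ and $\hat b_n$ are the slopes in the least-squares
regressions, with intercept, of $wf$ and $w$ on $\phi$.

\section{RELATED WORK}
\label{sec:related}

The only proof of the full theorem known to us is the original one
\citep[Appendix~S1.4]{ltd2026}. Three elementary parts of it are kept here
and proved again in condensed form: the centering of the control variates,
the tail bound for coupling flows, and the Slutsky argument for SNIS. What
we replace is the analysis of the chains.

Transferring a functional inequality across a bounded change of density is
the idea of \citet{holley1987}. For MH kernels it appears in
\citet{madras1999}, and \citet{vollmer2015} shows that a prior-reversible
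proposal passes its gap to the MH kernel when the likelihood is bounded
above and below. The closest statement is Theorem~1 of \citet{kim2026},
which already gives TGI-RWM a right spectral gap under bounded weights,
with a better dependence on the bounds than ours. Together with
\citet{kipnis1986}, it yields a CLT for functions of the state of that
chain in stationarity. The theorem here also involves slice sampling,
unbounded weights, summands that depend on the candidate, and arbitrary
starts. We therefore apply the comparison to the variance lost in one step,
the quantity used by \citet{mihail1989} and \citet{fill1991} for
nonreversible chains. This bounds the operator norm directly, without
spectral theory for $P$.

Bounding elliptical slice sampling from below by its first trial is a step
in \citet{nrs2021}, where it serves to verify drift and minorization
conditions. The lower bound for the independence sampler is that of
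\citet{mengersen1996}, and the martingale decomposition is due to
\citet{gordin1978}. Passing from a stationary to an arbitrary start is
classical for Harris chains \citep[Chapter~17]{meyn2009}.
\citet{forre2026} obtains total variation convergence and the LLN without
small sets, by truncating densities, letting the singular mass vanish and
applying Birkhoff's theorem. Our treatment of the initial distribution has
the same structure.

\section{VALIDITY BY VARIANCE COMPARISON}
\label{sec:main}

\subsection{Kernels that Dominate a Reference}

Consider a chain $Z_{t+1}=\Phi(Z_t,U_t)$, where the $U_t$ are i.i.d.\ and
independent of $Z_0$, and suppose that its kernel $P$ preserves $\pz$. For
the samplers above, $U_t$ lists all the random draws of step $t$. For
functions, $\|\cdot\|$ is the norm of $L^2(\pz)$.

\begin{condition}
There are a probability measure $\rho_*$, a $\rho_*$-invariant kernel
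$Q_*$, and constants $0<m\le M<\infty$, $p\in(0,1]$ and $\lambda\in[0,1)$
such that
\begin{enumerate}
\item[(D1)] $m\rho_*\le\pz\le M\rho_*$;
\item[(D2)] $P(z,\cdot)\ge p\,Q_*(z,\cdot)$ and $Q_*(z,\cdot)\ll\rho_*$ for
every $z$;
\item[(D3)] $\Var_{\rho_*}(Q_*h)\le\lambda^2\Var_{\rho_*}(h)$ for every
$h\in L^2(\rho_*)$.
\end{enumerate}
\end{condition}

\begin{proposition}
\label{prop:compare}
Assume \textup{(D1)--(D3)} and put $\kappa=p\,(m/M)(1-\lambda^2)$.
\begin{enumerate}
\item[(i)] $\|Ph\|^2\le(1-\kappa)\|h\|^2$ for every centered
$h\in L^2(\pz)$.
\item[(ii)] $\|\chi P^n-\pz\|_{\TV}\to0$ for every initial law $\chi$.
\item[(iii)] Let $Y_t=\psi(Z_t,U_t)$, with $\psi$ real and measurable, have
mean zero and variance $v<\infty$ when $Z_0\sim\pz$. There is
$\sigma^2\le5v/\kappa$ such that, for every initial law,
$n^{-1}\sum_{t<n}Y_t\to0$ almost surely and
$n^{-1/2}\sum_{t<n}Y_t\Rightarrow\gauss(0,\sigma^2)$.
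\end{enumerate}
\end{proposition}

Appendix~\ref{app:compare} contains the proof. The idea behind (i) is that
the variance which $h$ loses under $P$ is the average of its conditional
variances. By (D2), each of these is at least $p$ times the conditional
variance under $Q_*$.

\subsection{Consistency and Asymptotic Normality}

\begin{assumption}
\leavevmode
\begin{enumerate}
\item[(A1)] The map $T$ is a diffeomorphism of class $C^1$.
\item[(A2)] The weight $w$ takes its values in an interval
$[m,M]\subset(0,\infty)$.
\item[(A2$'$)] The map $T$ is a coupling flow whose log-scales and shifts
are bounded, $\nu>2K$, and $\pi(x)\le C(1+\|x\|)^{-(d+\nu)}$ for all $x$.
\item[(A3)] $f\in L^2(\pz)$.
\end{enumerate}
\end{assumption}

\begin{theorem}
\label{thm:validity}
Under \textup{(A1)} and \textup{(A3)}, consider any of the following
estimators:
\begin{enumerate}
\item SNIS, with $\E_\rho[w^2(1+f^2)]<\infty$;
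\item TGI-RWM or TESS, with \textup{(A2)} and $\delta=0$;
\item TGI-RWM or TESS, with \textup{(A2$'$)} and $\delta\in(0,1)$.
\end{enumerate}
The chains may have any initial law and any fixed $\eta$ and $\theta$. Then
$\hat\mu_n\to\pi(F)$ almost surely, and
$\sqrt n\{\hat\mu_n-\pi(F)\}\Rightarrow\gauss(0,\sigma_\infty^2)$ for some
$\sigma^2_\infty<\infty$.
\end{theorem}

We prove this in Appendix~\ref{app:validity}. For the chains it is
Proposition~\ref{prop:compare}, with $Q_*$ the candidate kernel under (A2)
and exact sampling from $\pz$ under (A2$'$).

Theorem~\ref{thm:validity} contains Theorem~4.3 of \citet{ltd2026}, whose
hypotheses are stronger in two respects. First, they require moments of
order $2+\epsilon$ for $f$ and $\phi$, and $\nu>K(2+\epsilon)$. Second, for
TESS with $\delta=0$ they impose a condition (A2$^\ast$), under which
$w(y)\ge w(x)$ whenever $\|x\|$ is large and $\|y\|/\|x\|$ is small. That
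condition excludes, for example, $w(z)=2+\sin z_1$, which is covered here.

The proof is also quantitative. In case 2 it gives
\begin{equation}
\sigma_\infty^2\le\frac{5\,(M/m)^2}{1-\lambda^2}\,\Var(S_0),
\label{eq:bound}
\end{equation}
where the variance is taken in stationarity, $\lambda=|1-\gamma|$ for
TGI-RWM and $\lambda=1/2$ for TESS. The factor in front of $\Var(S_0)$
depends on the target and the dimension only through $M/m$.

\subsection{Rates of Convergence}

The original proof passes through geometric and uniform ergodicity, which
\citet{ltd2026} record after their theorem. Our proof uses neither, but
both are easily recovered.

\begin{proposition}
\label{prop:rates}
In case 2 of Theorem~\ref{thm:validity}, there are $C<\infty$ and $r<1$
with $\|P^n(z,\cdot)-\pz\|_{\TV}\le C(1+\|z\|)r^n$ for all $z$ and $n$. In
case 3 the same distance is at most $r^n$, for some $r<1$.
\end{proposition}

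The proof, in Appendix~\ref{app:rates}, is the only place where a drift
condition appears, and no other result depends on it.

\section{CONCLUSION}
\label{sec:conclusion}

The validity of the transformed chain estimators rests on one feature of
the samplers: from every state they have a fixed chance of moving as a
well-understood reference kernel would. This feature gives the contraction,
the Poisson solution and the independence from the starting point.

The comparison has limits. Its constants are worst-case bounds, and we make
no claim that they are sharp. The appendix of \citet{ltd2026} also treats
two gradient-based samplers under further assumptions, which accounts for
part of the length of their drift argument. Those samplers are outside
their Theorem~4.3 and are not treated here.

\clearpage
\appendix
\onecolumn
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
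\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\LARGE Supplementary Materials: Validity of Transformed Samplers by
Variance Comparison}
\end{center}

\section{PROOFS}
\label{app:proofs}

\subsection{Notation}

We set $\|\chi-\chi'\|_{\TV}=\sup_A|\chi(A)-\chi'(A)|$ and regard
$\gauss(0,0)$ as the point mass at zero. The law of the sequence
$W_t=(Z_t,U_t)$, $t\ge0$, when $Z_0\sim\chi$ is $\Prob_\chi$. Under
$\Prob_{\pz}$ this sequence is stationary.

Two limit theorems are used for a stationary ergodic real sequence
$\{D_t\}$. If $\E|D_0|<\infty$, Birkhoff's theorem gives
$n^{-1}\sum_{t<n}D_t\to\E D_0$ almost surely. If $\E D_0^2<\infty$ and the
$D_t$ are martingale differences, then
$n^{-1/2}\sum_{t<n}D_t\Rightarrow\gauss(0,\E D_0^2)$
\citep{billingsley1961}.

\subsection{Proof of Proposition~\ref{prop:compare}}
\label{app:compare}

(i) Since $\Var_\chi(h)=\inf_{a\in\reals}\int(h-a)^2\,d\chi$, any two
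probability measures and any $c>0$ satisfy
\begin{equation}
\chi\ge c\chi'\quad\Longrightarrow\quad\Var_\chi(h)\ge c\,\Var_{\chi'}(h).
\label{eq:monotone}
\end{equation}
Let $h\in L^2(\pz)$ be centered. By (D1), $h\in L^2(\rho_*)$. The law of
total variance gives the two equalities in
\begin{align*}
\|h\|^2-\|Ph\|^2
&=\int\Var_{P(z,\cdot)}(h)\,\pz(dz)\\
&\ge pm\int\Var_{Q_*(z,\cdot)}(h)\,\rho_*(dz)
&&\text{by (D1), (D2), \eqref{eq:monotone}}\\
&=pm\,\{\Var_{\rho_*}(h)-\Var_{\rho_*}(Q_*h)\}\\
&\ge pm(1-\lambda^2)\Var_{\rho_*}(h)\ \ge\ \kappa\|h\|^2
&&\text{by (D3), (D1), \eqref{eq:monotone}.}
\end{align*}

(ii) The function $\Delta(\chi)=\limsup_n\|\chi P^n-\pz\|_{\TV}$ is convex,
takes values in $[0,1]$, and satisfies $\Delta(\chi P)=\Delta(\chi)$.
Suppose that $\chi$ has a density $h$ with respect to $\pz$. Splitting $h$
at a level $L$ and using (i), we get for every measurable $A$
\[
|\chi P^n(A)-\pz(A)|
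=\Big|\int h\,P^n\{\mathbf 1_A-\pz(A)\}\,d\pz\Big|
\le L(1-\kappa)^{n/2}+\chi(h>L).
\]
Letting $n\to\infty$ and then $L\to\infty$ gives $\Delta(\chi)=0$. For an
arbitrary $\chi$, (D2) gives $\chi P=p\,\chi Q_*+(1-p)\chi'$ for some
probability measure $\chi'$, and $\chi Q_*\ll\rho_*\ll\pz$. By convexity,
$\Delta(\chi)\le(1-p)\Delta(\chi')$. Hence $\sup\Delta\le(1-p)\sup\Delta$,
and $\Delta\equiv0$.

\medskip
(iii) Under $\Prob_\chi$, the shifted sequence $(W_{k+t})_{t\ge0}$ has law
$\Prob_{\chi P^k}$, and by (ii)
\begin{equation}
\|\Prob_{\chi P^k}-\Prob_{\pz}\|_{\TV}\le\|\chi P^k-\pz\|_{\TV}\to0
\qquad(k\to\infty).
\label{eq:shift}
\end{equation}

\paragraph{LLN.}
By \eqref{eq:shift}, a shift-invariant event $A$ has the same probability
under every $\Prob_\chi$. Its conditional probability given
$W_0,\dots,W_{k-1}$ is its probability for the chain started at $Z_k$, and
so is constant. Thus $A$ is independent of every initial segment, hence of
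itself, and $\Prob_{\pz}$ is ergodic. By Birkhoff's theorem the
shift-invariant event $\{n^{-1}\sum_{t<n}Y_t\to0\}$ has probability one
under $\Prob_{\pz}$, and therefore under every $\Prob_\chi$.

\paragraph{CLT.}
First let $Z_0\sim\pz$. The function $s(z)=\E\,\psi(z,U_0)$, defined
$\pz$-almost everywhere, is centered and has $\|s\|^2\le v$. By (i), the
series $g=\sum_{k\ge0}P^ks$ converges in $L^2(\pz)$, solves $g=s+Pg$, and
satisfies $\|g\|\le\|s\|/(1-\sqrt{1-\kappa})\le2\sqrt v/\kappa$. Put
\[
D_t=Y_t+g(Z_{t+1})-g(Z_t),\qquad\text{so that}\qquad
\sum_{t<n}Y_t=\sum_{t<n}D_t+g(Z_0)-g(Z_n).
\]
As a fixed function of $W_t$, the sequence $D_t$ is stationary and ergodic.
It is square-integrable, and
$\E[D_t\mid Z_0,U_0,\dots,U_{t-1}]=(s+Pg-g)(Z_t)=0$. Since $g(Z_0)-g(Z_n)$
is bounded in $L^2$, the martingale CLT gives the claim with
\[
\sigma^2=\E D_0^2=\E\{Y_0+g(Z_1)\}^2-\|g\|^2
=v+2\,\E[Y_0\,g(Z_1)]\le v+\frac{4v}{\kappa}\le\frac{5v}{\kappa},
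\]
where the second equality uses $g(Z_0)=\E[Y_0+g(Z_1)\mid Z_0]$.

Now let $Z_0\sim\chi$ and fix $k$. The first $k$ summands, divided by
$\sqrt n$, tend to zero almost surely. Applying \eqref{eq:shift} to the
others gives, for every $\tau\in\reals$,
\[
\limsup_{n\to\infty}
\Big|\E_\chi\exp\Big(\frac{i\tau}{\sqrt n}\sum_{t<n}Y_t\Big)
-e^{-\sigma^2\tau^2/2}\Big|\le2\,\|\chi P^k-\pz\|_{\TV}.
\]
The right side tends to zero as $k\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:validity}}
\label{app:validity}

\subsubsection{SNIS}

The functions $w$, $wf$ and the entries of $\phi$ lie in $L^2(\rho)$, with
$\E_\rho\phi=0$ and $\E_\rho[\phi\phi^\top]=I$. By the strong law, applied
to the sample covariances, $\hat a_n$ and $\hat b_n$ have finite
deterministic limits almost surely. Let $c$ be the limit of
$\hat c_n=\hat a_n-\mu\hat b_n$, and put $h=w(f-\mu)-c^\top\phi$, a
centered element of $L^2(\rho)$. By \eqref{eq:snis},
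\[
\hat\mu_n-\mu=\frac{\bar h-(\hat c_n-c)^\top\bar\phi}
{\bar w-\hat b_n^\top\bar\phi}.
\]
Almost surely the numerator tends to $0$ and the denominator to $1$. Since
$\sqrt n\,\bar\phi$ is bounded in probability, the i.i.d.\ CLT and
Slutsky's lemma give the normal limit, with
$\sigma^2_\infty=\Var_\rho(h)$. This part holds for any reference $\rho$
and any centered orthonormal $\phi$.

\subsubsection{TGI-RWM and TESS}

\paragraph{Domination under (A2).}
Take $(\rho_*,Q_*)=(\rho,Q)$ and $p=m/M$, so that (D1) follows from (A2).
By \eqref{eq:candidate}, $Q$ preserves $\rho$, and $Q(z,\cdot)\ll\rho$
because $\sin\vartheta_t\ne0$ almost surely. The event $\{u_t\le p\}$ is
independent of $(Z_t,Z'_t)$ and forces $Z_{t+1}=Z'_t$ by
\eqref{eq:accept}. This proves (D2).

For (D3) we recall the classical diagonalization of $Q$. The Hermite
polynomials, an orthogonal basis of $L^2(\rho)$, are the Taylor
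coefficients in $\tau\in\reals^d$ of
$e_\tau(z)=\exp(\tau^\top z-\|\tau\|^2/2)$. For a fixed angle $\vartheta$
and $\xi\sim\rho$,
\[
\E\,e_\tau(z\cos\vartheta+\xi\sin\vartheta)=e_{\tau\cos\vartheta}(z).
\]
Comparing coefficients and averaging over the angle shows that $Q$
multiplies each Hermite polynomial of degree $k$ by $\E\cos^k\vartheta_0$.
So (D3) holds with $\lambda=\sup_{k\ge1}|\E\cos^k\vartheta_0|$, which is
$|1-\gamma|$ for TGI-RWM and $1/2$ for TESS.

\paragraph{Domination under (A2$'$).}
Here $T$ is a finite composition of invertible affine maps and layers
$(x_A,x_B)\mapsto(x_A,\,x_B\odot e^{\ell(x_A)}+b(x_A))$ with $\ell$ and $b$
bounded. Each such map $x\mapsto y$ has a bounded Jacobian determinant and
satisfies $1+\|x\|\le C_0(1+\|y\|)$; for a layer, the latter follows from
$x_B=(y_B-b(y_A))\odot e^{-\ell(y_A)}$. Both properties pass to
compositions. Since $q_\nu(z)\propto(1+\|z\|^2/\nu)^{-(d+\nu)/2}$, there
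are finite constants $C_1$ and $M_\nu$ with
\begin{equation}
\pz(z)=\pi(T(z))\,|\det\nabla T(z)|
\le C_1(1+\|z\|)^{-(d+\nu)}\le M_\nu\,q_\nu(z).
\label{eq:tail}
\end{equation}
Counting only the accepted independence moves,
\[
P(z,dy)\ge\delta\min\Big\{q_\nu(y),\ \pz(y)\frac{q_\nu(z)}{\pz(z)}\Big\}\,dy
\ge\frac{\delta}{M_\nu}\,\pz(dy),
\]
where, as usual, a move from a point with $\pz(z)=0$ is always accepted.
Hence (D1)--(D3) hold with $\rho_*=Q_*(z,\cdot)=\pz$, $m=M=1$, $\lambda=0$
and $p=\delta/M_\nu$.

\paragraph{Estimator.}
In both cases $\pz$ has a finite moment of order $2K$, by $\pz\le M\rho$ or
by \eqref{eq:tail}. Let $Z_0\sim\pz$. Then $Z_0^+\sim\pz$ and
$\|Z'_0\|\le\|Z_0\|+\|\xi_0\|$. As $G$ is a polynomial of degree at most
$K$, the variables $G(Z_0)$, $G(Z_0^+)$ and $G(Z'_0)$ are
square-integrable. For TESS, $H_{1,0}$ is the centered variable
$G(Z_0^+)-G(Z_0)$, and for TGI-RWM it is the conditional expectation of
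that variable given $(Z_0,Z'_0)$. For both samplers,
$H_{2,0}=G(Z'_0)-\E[G(Z'_0)\mid Z_0]$. With (A3), it follows that $S_0$ has
mean $\mu$ and finite variance.

The coin $I_t$ is independent of $S_t$, so
Proposition~\ref{prop:compare}(iii) applies to $Y_t=I_t(S_t-\mu)$, with
$v=(1-\delta)\Var(S_0)$. By \eqref{eq:estimator},
\[
\hat\mu_n-\mu=\frac{n^{-1}\sum_{t<n}Y_t}{n^{-1}\sum_{t<n}I_t},
\]
and the denominator tends to $1-\delta$ almost surely. Both conclusions
follow for every initial law, with
$\sigma_\infty^2=\sigma^2/(1-\delta)^2\le5\Var(S_0)/\{(1-\delta)\kappa\}$.
In case 2 this is \eqref{eq:bound}. \qed

\subsection{Proof of Proposition~\ref{prop:rates}}
\label{app:rates}

In case 3, write $P=p\,\Pi+(1-p)R$, where $p=\delta/M_\nu<1$,
$\Pi(z,\cdot)=\pz$, and $R$ is a $\pz$-invariant kernel. Then
$P^n-\Pi=(1-p)^n(R^n-\Pi)$, which gives the bound with $r=1-p$.

In case 2 we use Harris' theorem in the form of
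\citet[Theorem~1.2]{hairer2011}. Suppose that $V\ge0$ satisfies
$PV\le aV+b$ with $0\le a<1$, and that for each $L$ the measures
$P(z,\cdot)$ with $V(z)\le L$ dominate a common nonzero measure. Then
$\|P^n(z,\cdot)-\pz\|_{\TV}\le C\{1+V(z)\}r^n$ for some $C<\infty$ and
$r<1$.

Following \citet{nrs2021}, take $V(z)=\|z\|$, and let $p=m/M$. From
$Z_0=z$, the next state lies on the ellipse generated by $z$ and $\xi_0$,
so $\|Z_1\|\le\|z\|+\|\xi_0\|$. On the event $\{u_0\le p\}$ this improves
to $\|Z_1\|\le|\cos\vartheta_0|\,\|z\|+\|\xi_0\|$. Therefore
\[
PV\le\big\{1-p\,(1-\E|\cos\vartheta_0|)\big\}V+\sqrt d,
\]
and $\E|\cos\vartheta_0|<1$. Moreover $P\ge pQ$. The density of $Q$ is a
mixture of Gaussian densities, so it is positive and, by Fatou's lemma,
jointly lower semicontinuous. It is thus bounded away from zero on compact
subsets of $\reals^d\times\reals^d$, which supplies the common minorant.
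\qed

\end{document}
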